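\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\ps}{p^\star}

\title{\LARGE \bf Source Seeking without Tuning:\\
The Koditschek--Rimon Potential Has Critical Dimension Six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that seeks a source from scalar readings can avoid obstacles by descending a Koditschek--Rimon potential. This potential has no spurious minima once its order~$k$ is large enough, but the known thresholds depend on the geometry of the world. This work determines when it suffices to count the obstacles. We prove that in dimension~$n\ge6$, the order~$k=m+1$ works in every world with~$m$ spherical obstacles, whatever their sizes and however narrow the gaps between them. Six is optimal: for~$2\le n\le5$ no function of~$m$ works. In dimensions three to five, $k=m+1$ still works if the obstacles are a fixed number of radii apart, while in the plane even this fails. We then show that replacing the product of the obstacle functions by a sum of their~$7/8$ powers gives a parameter-free potential without spurious minima in every sphere world of dimension~$n\ge2$. Gap-independent guarantees are also obtained for strongly convex sources and, in high dimension, for strongly convex obstacles. The proofs invert the world about a critical point and apply two inequalities for ball packings.
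\end{abstract}

\section{Introduction}

A robot looking for a beacon or a leak usually knows neither where its goal is nor what lies in the way. It has a scalar reading that is smallest at the source and a list of the obstacles met so far. Ang\'elico et al.~\cite{ACPRP} merge the two into a Koditschek--Rimon potential~\cite{KR} and descend it by extremum seeking control~(ESC)~\cite{Zhang}, which needs only values of the function being minimized.

This potential has one parameter, its order~$k$, and is known to be free of spurious minima only for large~$k$. In an unknown environment this raises two questions: (i)~can~$k$ be chosen without knowing the geometry of the world, and (ii)~when it cannot, is there another explicit potential that needs no tuning? The experiments in~\cite{ACPRP} suggest a bold answer to~(i): raise~$k$ by one each time an obstacle is detected. The rule succeeds there, but it is not analyzed.

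Existing theory does not support such a rule. Koditschek and Rimon~\cite{KR} proved that every sphere world has a threshold for~$k$, and Filippidis and Kyriakopoulos~\cite{FK} computed one from the centers and radii of the obstacles. These bounds blow up as the gaps between obstacles close. For strongly convex sources and obstacles, a world-dependent threshold exists under a curvature condition~\cite{PKR}.

Work on question~(ii) has taken two routes. One gives up potentials and designs vector fields directly~\cite{AK,Kumar}, which leaves no scalar signal for an ESC loop. The other composes a harmonic potential with a diffeomorphism that collapses the obstacles~\cite{Loizou11,Loizou12}. The result closest to ours is of this kind: Loizou and Rimon~\cite{LR} show that in the plane such a composition works as soon as its exponent exceeds the number of obstacles. Their diffeomorphism is built on disjoint neighborhoods of the obstacles, so the gaps enter through its construction.

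This paper answers both questions for sphere worlds. The unmodified Koditschek--Rimon potential of order~$m+1$ works in every sphere world of dimension~$n\ge2$ exactly when~$n\ge6$, and in every sparse one exactly when~$n\ge3$. A second closed-form potential works in all cases, including the plane. After fixing the setting~(Section~\ref{S:problem}) and the tools~(Section~\ref{S:background}), we state these results and their extensions~(Section~\ref{S:main}) and construct the worlds that show them to be sharp~(Section~\ref{S:limits}).

\section{Problem Formulation}\label{S:problem}

Let~$n\ge2$. A \emph{sphere world} consists of a closed ball~$\calX\subset\setR^n$ with center~$c_0$ and radius~$r_0$, and~$m$ open balls~$\calO_i$ with centers~$c_i$ and radii~$r_i>0$, whose closures are pairwise disjoint and lie in~$\interior\calX$. We call~$\calO_0=\setR^n\setminus\calX$ the \emph{wall}. Thus~$\calO_i=\{\beta_i<0\}$ for
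\begin{equation*}
\beta_0(p)=r_0^2-\norm{p-c_0}^2,\quad \beta_i(p)=\norm{p-c_i}^2-r_i^2,
\end{equation*}
and the free space is~$\calF=\setR^n\setminus\bigcup_{i=0}^m\calO_i$.

A source at an unknown point~$\ps\in\interior\calF$ induces a potential~$f_0$. Except in Theorem~\ref{T:convex}, the source is \emph{isotropic}, i.e., $f_0(p)=\norm{p-\ps}^2$, as in~\cite{KR} and in the simulations of~\cite{ACPRP}. Multiplying~$f_0$ by an unknown positive constant changes none of the results.

We want to combine the values of~$f_0$ and the~$\beta_i$ into a potential~$V$ whose descent leads to~$\ps$, using no information about the gaps. We call~$V$ \emph{trap-free} if its Hessian has a negative eigenvalue at every critical point in~$\interior\calF\setminus\{\ps\}$.

One result needs a separation assumption. Let~$\lambda=17/4$. A sphere world with a source is \emph{sparse} if (a)~for each~$i\ge1$, the source and every~$\calO_j$ with~$0\le j\le m$, $j\ne i$, are at distance at least~$\lambda r_i$ from~$c_i$, and (b)~the source and~$\calO_1,\dots,\calO_m$ lie within~$r_0/\lambda$ of~$c_0$. The conditions on the wall can always be met by enlarging it.

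\section{Technical Background}\label{S:background}

\subsection{Navigation Functions}

A~$C^2$ map~$\calF\to[0,1]$ is a \emph{navigation function} if~$\ps$ is its only local minimum, its critical points are nondegenerate, and it equals one exactly on~$\partial\calF$~\cite{KR}. The Koditschek--Rimon candidate of order~$k>0$ is
\begin{equation}\label{E:KR}
\varphi_k=\frac{f_0}{(f_0^k+\beta)^{1/k}},\qquad \beta=\prod_i\beta_i .
\end{equation}
On~$\interior\calF\setminus\{\ps\}$ we have~$\varphi_k=(1+e^{-kU})^{-1/k}$, where
\begin{equation}\label{E:U}
U=\log f_0-\frac1k\sum_i\log\beta_i .
\end{equation}
So~$\varphi_k$ and~$U$ have the same critical points there, and at each of them the two Hessians differ by a positive factor.

\subsection{Sinusoidal Extremum Seeking Control}

The planar loop of~\cite{ACPRP} perturbs the position at frequency~$\omega$, passes the reading of~$V$ through a high-pass filter with cut-off~$h$, and demodulates it. Up to a change of time scale, the averaged system derived there is
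\begin{equation}\label{E:avg}
\dot p=-(I+S)\nabla V(p),\qquad S^T=-S,
\end{equation}
with~$S$ equal to~$h/\omega$ times a quarter turn. We study~\eqref{E:avg} for any constant skew-symmetric~$S$, which includes exact gradient descent. The averaging error is not our subject.

\subsection{Inversion}\label{S:inversion}

The map~$\iota(v)=2v/\norm{v}^2$ is an involution of~$\setR^n\setminus\{0\}$, and
\begin{equation}\label{E:iota}
\norm{\iota(v)-\iota(v')}=\frac{2\norm{v-v'}}{\norm{v}\norm{v'}} .
\end{equation}
Fix~$x\in\interior\calF$ in a sphere world. For~$0\le i\le m$ put
\begin{equation*}
u_i=\frac{\nabla\beta_i(x)}{\beta_i(x)},\quad \rho_i=\frac{2r_i}{\beta_i(x)},\quad
P_i(z)=\norm{z-u_i}^2-\rho_i^2 .
\end{equation*}
Then~$P_i(0)=4/\beta_i(x)$ for~$i\ge1$ and~$P_0(0)=-4/\beta_0(x)$. Expanding the quadratic~$\beta_i$ about~$x$ gives
\begin{equation}\label{E:power}
P_i\big(\iota(x-q)\big)=\frac{4\beta_i(q)}{\beta_i(x)\norm{x-q}^2},\qquad q\ne x .
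\end{equation}
Hence the closed balls~$D_i=\{P_i\le0\}$ are the images of the closed obstacles under~$q\mapsto\iota(x-q)$, with the origin added to~$D_0$. In particular, they are pairwise disjoint. After inversion the wall is a ball like any other, which is why the relevant count is~$m+1$.

\section{Source Seeking without Tuning}\label{S:main}

Our main result says when counting obstacles is enough.

\begin{theorem}\label{T:main}
Consider a sphere world in~$\setR^n$ with~$m$ obstacles and an isotropic source, and let~$k\ge m+1$. If~$n\ge6$, or if~$n\ge3$ and the world is sparse, then~$\varphi_k$ is trap-free. If moreover~$\ps$ avoids a null set that depends only on the world and on~$k$, then~$\varphi_k$ is a navigation function.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

Neither dimension can be lowered, even at the price of a larger order, and the order is within one of the best possible.

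\begin{theorem}\label{T:sharp}
(i)~Let~$2\le n\le5$. There is a fixed set of at most eight obstacles in~$\setR^n$ such that, for every~$k>0$, some source and wall give~$\varphi_k$ a nondegenerate local minimum other than~$\ps$. For~$n=2$ the world can be taken sparse.

(ii)~For any~$n\ge2$, any~$m$ spherical obstacles, any source, and any~$0<k<m$, the potential~$\varphi_k$ has a local minimum other than~$\ps$ once~$r_0$ is large enough.
\end{theorem}

\begin{proof}
See Section~\ref{S:limits}.
\end{proof}

In low dimension the formula must therefore change. For~$k=m+1$, \eqref{E:U} compares~$f_0$ with the geometric mean of the~$\beta_i$. We replace that mean by a weighted power mean. For~$\gamma\ge0$ let
\begin{equation}\label{E:psi}
\psi_\gamma=\frac{f_0}{(\gamma+B)^{8/7}},\qquad
B=\sum_{i=0}^m\Big(\frac{\beta_i}{r_i}\Big)^{7/8}.
\end{equation}
Each obstacle contributes one term, which depends on that obstacle alone.

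\begin{theorem}\label{T:power}
In every sphere world of dimension~$n\ge2$ with an isotropic source, $\psi_\gamma$ is trap-free for every~$\gamma\ge0$. In particular, so is the parameter-free potential~$\psi_0$.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

The potential~$\psi_\gamma$ is not constant on~$\partial\calF$, so it is not a navigation function in the strict sense. It keeps~\eqref{E:avg} away from the obstacles because its slope is infinite at their boundaries.

Both constructions extend to anisotropic sources. The distance condition below is a curvature condition of the same order as the one in~\cite{PKR}. What is new is that the parameters are explicit and independent of the gaps.

\begin{theorem}\label{T:convex}
Let~$f_0\in C^2(\setR^n)$ satisfy~$\mu I\preceq\nabla^2f_0\preceq LI$ with~$\mu>0$ and~$\min f_0=f_0(\ps)=0$. Put~$\kappa=L/\mu$, let~$\nu\ge1$, and assume that
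\begin{equation}\label{E:curv}
\dist(\ps,\calO_i)>2\kappa\nu\diam\calO_i,\qquad 1\le i\le m .
\end{equation}
(i)~Suppose there is no wall, so that~$\beta=\prod_{i\ge1}\beta_i$. Let the obstacles be nonempty sets~$\{\beta_i<0\}$ with disjoint closures, where~$\beta_i\in C^2$ and~$2I\preceq\nabla^2\beta_i\preceq2\nu I$. If~$n\ge6\nu$ and~$k\ge4\kappa\nu(m+1)$, then~$\varphi_k$ is trap-free.

(ii)~In a sphere world of any dimension~$n\ge2$, with~$\nu=1$ and~$\norm{\ps-c_0}\le r_0/(2\kappa)$, the potential~$\psi_\gamma$ is trap-free for~$\gamma\ge4\kappa\sum_{i=0}^m(4r_0^2/r_i)^{7/8}$.
\end{theorem}

\begin{proof}
See appendix.
\end{proof}

Finally, these potentials can be assembled during navigation. Under Theorem~\ref{T:main}, this amounts to starting with~$k=1$ and adding one per detected obstacle.

\begin{corollary}\label{C:online}
Let~$V$ be a potential covered by Theorem~\ref{T:main}, \ref{T:power}, or~\ref{T:convex}, with~$f_0$ and the~$\beta_i$ real analytic. Every solution of~\eqref{E:avg} that starts in~$\interior\calF$ stays there, and for almost every initial condition it converges to~$\ps$. The same holds if~$V$ is rebuilt at periodic sampling times from the wall~(if any) and the obstacles detected so far, with the least admissible~$k$ or~$\gamma$, provided each obstacle is included before it is reached.
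\end{corollary}

\begin{proof}
See appendix.
\end{proof}

\section{Performance Limits}\label{S:limits}

This section proves Theorem~\ref{T:sharp}. For part~(i), suppose that disjoint closed balls with centers~$u_i$ and radii~$\rho_i$ miss the origin and satisfy~$\sum_iu_i=0$ and
\begin{equation}\label{E:trap}
H=\sum_iu_iu_i^T-\frac12\sum_i\big(\norm{u_i}^2-\rho_i^2\big)I\succ0 .
\end{equation}
They are the inversions, about~$x=0$, of the disjoint obstacles
\begin{equation*}
c_i=\frac{-2u_i}{\norm{u_i}^2-\rho_i^2},\qquad r_i=\frac{2\rho_i}{\norm{u_i}^2-\rho_i^2}.
\end{equation*}
At the origin, $-\sum_{i\ge1}\log\beta_i$ has gradient zero and Hessian~$H$. Fix~$k$, take~$c_0=0$ and~$r_0=5\norm{\ps}$, and let~$\norm{\ps}\to\infty$. The first and second derivatives of~$k\log f_0-\log\beta_0$ tend to zero uniformly near the origin. The nondegenerate minimum therefore persists in~$U$, and hence in~$\varphi_k$. It remains to find the balls.

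\subsection{Dimensions Two to Four}

Let~$u_1,\dots,u_{n+1}$ be the vertices of a regular simplex of edge~$2$ centered at the origin, and give the balls a common radius~$\rho<1$. Then~$\norm{u_i}^2=2n/(n+1)>1$ and~$\sum_iu_iu_i^T=2I$, so
\begin{equation*}
H=\big(2-n+\tfrac12(n+1)\rho^2\big)I .
\end{equation*}
For~$n=3,4$ take~$\rho=0.9$. For~$n=2$ every~$\rho\in(0,1)$ works, and a small~$\rho$ gives a sparse world.

\subsection{Dimension Five}

Here the simplex just fails, so we shrink one of its balls and put two small balls in the central hole. Let~$y_1,\dots,y_5\in\setR^4$ be the vertices of a centered regular simplex of edge~$2$, so that~$\norm{y_i}^2=1.6$. Take
\begin{itemize}
\item five balls of radius~$1$ centered at~$(y_i,-0.256)$;
\item one ball of radius~$0.989$ centered at~$(0,1.28)$;
\item two balls of radius~$0.14$ centered at~$(0,\pm0.14)$.
\end{itemize}
The centers sum to zero. The interiors miss the origin, and they are disjoint because~$1.6+1.536^2>1.989^2$, $1.6>1.14^2$, and~$1.28-0.14>0.989+0.14$. Moreover,
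\begin{gather*}
\textstyle\sum_iu_iu_i^T=\operatorname{diag}(2,2,2,2,2.00528),\\
\textstyle\sum_i(\norm{u_i}^2-\rho_i^2)=3.987959<4 .
\end{gather*}
So~\eqref{E:trap} holds. It still holds after shrinking all radii slightly, which makes the closed balls disjoint and keeps them off the origin. This proves~(i).

\subsection{Orders Below the Number of Obstacles}

If~$k<m$, then~$W=k\log f_0-\sum_{i\ge1}\log\beta_i$ tends to~$-\infty$ at infinity. Take a sphere~$\Sigma$ strictly enclosing the source and the closed obstacles, and a point~$y$ outside it with~$W(y)<\min_\Sigma W$. As~$r_0\to\infty$, the function~$kU+\log r_0^2$ tends to~$W$ locally uniformly. Hence~$U(y)<\min_\Sigma U$ for large~$r_0$. Since~$U\to\infty$ at the wall, $U$ has a local minimum between~$\Sigma$ and the wall. This proves~(ii).

\section{Conclusions}

Adding one to the order of the Koditschek--Rimon potential per obstacle is a valid rule in all sphere worlds from dimension six on, and in all sparse ones from dimension three on. Below these dimensions no rule based on the obstacle count is valid, but the power-mean potential~\eqref{E:psi} works without tuning. We have not optimized the exponent~$7/8$ or the sparsity constant. Other open questions are whether~\eqref{E:psi} extends to nonspherical obstacles and what happens when the minimum value of~$f_0$ is unknown.

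\section*{APPENDIX: Proofs}

At each critical point we exhibit a matrix~$A\succeq0$ of trace one with~$\tr(A\nabla^2U)<0$. This interpolates between two known tests: the tangential direction used in~\cite{KR} and the Laplacian used for harmonic potentials~\cite{Loizou11,LR}. Here~$A$ is read off the inverted world.

\subsection*{A. Two Packing Inequalities}

\begin{lemma}\label{L:pack}
Consider~$N\ge1$ disjoint closed balls in~$\setR^n$, $n\ge2$, with centers~$w_i$ and radii~$\rho_1\ge\dots\ge\rho_N>0$. Assume that~$\pi_i=\norm{w_i}^2-\rho_i^2>0$ for all~$i$.

(a)~Let~$\delta=1/(n-4/3)$. There is a matrix~$A$ with~$0\preceq A\preceq\delta I$ and~$\tr A=1$ such that
\begin{equation*}
\sum_iw_i^TAw_i<\frac73\,\delta\sum_i\pi_i .
\end{equation*}

(b)~If~$b_i>0$ and~$b_1\rho_1\ge\dots\ge b_N\rho_N$, then every unit vector~$v\perp w_1$ satisfies
\begin{equation*}
\sum_ib_i(v^Tw_i)^2<4\sum_ib_i\pi_i .
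\end{equation*}
\end{lemma}

\begin{proof}
Disjointness gives~$w_i^Tw_j\le\frac12(\pi_i+\pi_j)-\rho_i\rho_j$ for~$i\ne j$. Hence, for all~$a_i\ge0$,
\begin{multline}\label{E:Q}
\Big\|\sum_ia_iw_i\Big\|^2\le\Big(\sum_ia_i\Big)\Big(\sum_ia_i\pi_i\Big)\\
-\Big(\sum_ia_i\rho_i\Big)^2+2\sum_ia_i^2\rho_i^2 .
\end{multline}
This is a weighted form of Blichfeldt's inequality~\cite{Blichfeldt}. Write~$\sigma_i=\pi_i/\rho_i$. If~$N\ge2$, put~$\eta=\rho_2/\rho_1\le1$. The weights~$(\eta,1,0,\dots,0)$ give
\begin{equation}\label{E:pair}
\norm{\eta w_1+w_2}^2\le(1+\eta)(\eta\pi_1+\pi_2).
\end{equation}

(a)~We first show that
\begin{equation}\label{E:tail}
\sum_{i\ge3}\rho_i^2\le\frac43\sum_i\pi_i .
\end{equation}
For~$j\ge3$, use~\eqref{E:Q} with~$a_i=1/\rho_i$ for~$i\le j$ and~$a_i=0$ otherwise. This gives
\begin{equation*}
j(j-2)\le\Big(\sum_{i\le j}\frac1{\rho_i}\Big)\Big(\sum_{i\le j}\sigma_i\Big).
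\end{equation*}
Let~$h_j=\sum_{i=3}^j1/\rho_i$. Since~$1/\rho_i$ is nondecreasing, the first factor is at most~$jh_j/(j-2)$. Therefore, for every~$y>0$,
\begin{equation*}
\sum_{i\le j}\sigma_i\ge\frac{(j-2)^2}{h_j}\ge3y(j-2)-\frac94y^2h_j .
\end{equation*}
Taking for~$j$ the number of radii larger than~$y$, we obtain
\begin{equation*}
\sum_{i:\,\rho_i>y}\sigma_i\ \ge\sum_{i\ge3:\,\rho_i>y}\Big(3y-\frac{9y^2}{4\rho_i}\Big),
\end{equation*}
which also holds, trivially, when~$j<3$. Integrate over~$y\in(0,\infty)$. The left side gives~$\sum_i\pi_i$ and the right side gives~$\frac34\sum_{i\ge3}\rho_i^2$. This is~\eqref{E:tail}.

Next, let~$E$ be a two-dimensional subspace containing~$w_1$ and~$w_2$. On~$E$, the matrix~$w_1w_1^T+w_2w_2^T$ has the same eigenvalues as the Gram matrix of~$w_1,w_2$. By~\eqref{E:pair}, the smaller one is at most~$\frac{1+\eta}{1+\eta^2}(\pi_1+\pi_2)$. Since~$\frac{1+\eta}{1+\eta^2}\le\frac54$, some unit vector~$v\in E$ satisfies
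\begin{equation*}
(v^Tw_1)^2+(v^Tw_2)^2\le\tfrac54(\pi_1+\pi_2).
\end{equation*}
For~$N=1$ this holds with~$w_2=0$, $\pi_2=0$, and~$v\perp w_1$. Let~$\Pi$ be the orthogonal projection onto~$E^\perp$ and set~$A=\delta(\frac23vv^T+\Pi)$. Then~$\tr A=1$, $0\preceq A\preceq\delta I$, and by~\eqref{E:tail},
\begin{align*}
\frac1\delta\sum_iw_i^TAw_i&\le\frac56(\pi_1+\pi_2)+\sum_{i\ge3}(\pi_i+\rho_i^2)\\
&<\frac73\sum_i\pi_i .
\end{align*}

(b)~We have~$v^Tw_1=0$, so~\eqref{E:pair} gives
\begin{equation*}
(v^Tw_2)^2\le2\rho_2(\sigma_1+\sigma_2).
\end{equation*}
For~$j\ge3$, use~\eqref{E:Q} with~$a_i=\rho_j/\rho_i\le1$ for~$i=j-2,j-1,j$ and~$a_i=0$ otherwise. This gives~$\rho_j\le\sigma_{j-2}+\sigma_{j-1}+\sigma_j$, and so
\begin{equation*}
(v^Tw_j)^2\le\pi_j+\rho_j^2\le\rho_j(\sigma_{j-2}+\sigma_{j-1}+2\sigma_j).
\end{equation*}
Multiply the~$j$th bound by~$b_j$, use~$b_j\rho_j\sigma_i\le b_i\pi_i$ for~$i\le j$, and add. Each~$b_i\pi_i$ receives a total coefficient of at most~$4$, and~$b_1\pi_1$ receives at most~$3$.
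\end{proof}

\subsection*{B. The Hessian at a Critical Point}

We treat both potentials at once. For~$\varphi_k$, let~$U$ be as in~\eqref{E:U} and put~$\theta=1$, $b_i=1/k$. For~$\psi_\gamma$, let~$U=\log\psi_\gamma$ and put
\begin{equation*}
\theta=\frac18,\qquad b_i=\frac{(\beta_i/r_i)^{7/8}}{\gamma+B}.
\end{equation*}
With~$s=\nabla f_0/f_0$ and~$u_i=\nabla\beta_i/\beta_i$, in both cases
\begin{equation*}
\nabla U=s-\sum_ib_iu_i,\quad \nabla b_i=(1-\theta)b_i\Big(u_i-\sum_jb_ju_j\Big).
\end{equation*}
Let~$x\in\interior\calF\setminus\{\ps\}$ be a critical point, and evaluate everything at~$x$. Then~$\sum_ib_iu_i=s$, and differentiating~$\nabla U$ gives
\begin{equation}\label{E:hess0}
\nabla^2U=\frac{\nabla^2f_0}{f_0}-\theta ss^T+\sum_ib_i\Big(\theta u_iu_i^T-\frac{\nabla^2\beta_i}{\beta_i}\Big).
\end{equation}

In a sphere world, let~$\nu=1$ and take~$P_i$, $D_i$ from Section~\ref{S:inversion}. In the setting of Theorem~\ref{T:convex}(i), define instead
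\begin{equation*}
P_i(z)=\norm{z}^2-2z^Tu_i+4\nu/\beta_i(x),\quad D_i=\{P_i\le0\}.
\end{equation*}
Since~$\nabla^2\beta_i\preceq2\nu I$, relation~\eqref{E:power} then holds with~``$\ge$''. Also~$P_i(0)>0$, so the~$D_i$ are again pairwise disjoint, though some may be empty or single points. In all cases, $\nabla^2\beta_i/\beta_i\succeq\frac1{2\nu}P_i(0)I$.

For~$t>0$ put
\begin{gather*}
w_i=u_i-ts,\qquad\pi_i=P_i(ts),\\
\textstyle\varepsilon=\sum_ib_i,\qquad\xi=2t-\varepsilon t^2 .
\end{gather*}
From~$\sum_ib_iu_i=s$ we get
\begin{align*}
\textstyle\sum_ib_iu_iu_i^T&=\textstyle\sum_ib_iw_iw_i^T+\xi ss^T,\\
\textstyle\sum_ib_iP_i(0)&=\textstyle\sum_ib_i\pi_i+\xi\norm{s}^2 .
\end{align*}
Substituting in~\eqref{E:hess0} yields~$\nabla^2U\preceq M+R$, where
\begin{align}
M&=\sum_ib_i\Big(\theta w_iw_i^T-\frac{\pi_i}{2\nu}I\Big),\label{E:M}\\
R&=\frac{\nabla^2f_0}{f_0}+\theta(\xi-1)ss^T-\frac{\xi\norm{s}^2}{2\nu}I .\label{E:R}
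\end{align}

For an isotropic source in a sphere world we take~$t=1$. Then~$s=\iota(x-\ps)$, so~$\pi_i>0$ by~\eqref{E:power}. After relabeling by decreasing radius, the balls~$D_i-s$ satisfy the hypotheses of Lemma~\ref{L:pack}. Moreover~$\nabla^2f_0/f_0=\frac12\norm{s}^2I$, so
\begin{equation}\label{E:Riso}
R=(1-\varepsilon)\big(\theta ss^T-\tfrac12\norm{s}^2I\big).
\end{equation}

\subsection*{C. Proof of Theorem~\ref{T:main}}

Here~$\theta=1$ and~$\varepsilon=(m+1)/k\le1$. By~\eqref{E:M} and~\eqref{E:Riso}, to show that~$\varphi_k$ is trap-free it suffices to find~$A$ with
\begin{equation}\label{E:goal}
0\preceq A\preceq\tfrac12I,\quad\tr A=1,\quad\sum_i(2w_i^TAw_i-\pi_i)<0 .
\end{equation}

\emph{The case~$n\ge6$.} Now~$\delta\le3/14$, so~$\frac73\delta\le\frac12$ and Lemma~\ref{L:pack}(a) gives~\eqref{E:goal}.

\emph{The sparse case, $n\ge3$.} Define
\begin{equation*}
\chi_i(q)=\frac{\beta_i(\ps)\beta_i(q)}{r_i^2\norm{q-\ps}^2}.
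\end{equation*}
We claim that~$\chi_i(q)>4$ whenever~$q\in\overline{\calO_j}$ and~$j\ne i$. Let~$a=\norm{q-c_i}/r_i$ and~$d=\norm{\ps-c_i}/r_i$. Both exceed~$\sqrt5+2$ if~$i\ge1$, and both are below~$\sqrt5-2$ if~$i=0$. Thus~$(a-\sqrt5)(d-\sqrt5)>4$, that is, $ad+1>\sqrt5(a+d)$. It follows that
\begin{equation*}
\chi_i(q)\ge\frac{(a^2-1)(d^2-1)}{(a+d)^2}=\Big(\frac{ad+1}{a+d}\Big)^2-1>4 .
\end{equation*}

By~\eqref{E:power}, $\chi_i(x)=\pi_i/\rho_i^2$. If~$\chi_i(x)>2$ for all~$i$, then~$A=I/n$ satisfies~\eqref{E:goal}, because~$\frac2n\norm{w_i}^2\le\frac23(\pi_i+\rho_i^2)<\pi_i$.

Otherwise fix~$i$ with~$\chi_i(x)\le2$. Let~$E$ be a two-dimensional subspace orthogonal to~$w_i$, and let~$A$ be half the orthogonal projection onto~$E$. The sum in~\eqref{E:goal} equals
\begin{equation}\label{E:discs}
-\pi_i+\sum_{j\ne i}\big(\rho_j^2-\dist(w_j,E)^2\big).
\end{equation}
The positive terms are the squared radii of the disjoint discs~$(D_j-s)\cap E$. Take a point~$\zeta\ne-s$ of such a disc, and write~$s+\zeta=\iota(x-q)$ with~$q\in\overline{\calO_j}$. Since~$\zeta\perp w_i$, we have~$P_i(s+\zeta)=\norm{\zeta}^2+\pi_i$. By~\eqref{E:iota} and~\eqref{E:power},
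\begin{equation*}
4<\chi_i(q)=\frac{\pi_iP_i(s+\zeta)}{\rho_i^2\norm{\zeta}^2}
=\chi_i(x)\Big(1+\frac{\pi_i}{\norm{\zeta}^2}\Big).
\end{equation*}
Hence~$\norm{\zeta}^2<\pi_i$. So all these discs lie in the closed disc of radius~$\sqrt{\pi_i}$ about the origin of~$E$. They miss a neighborhood of the origin, since~$\pi_j>0$. Comparing areas shows that~\eqref{E:discs} is negative.

\emph{Nondegeneracy.} Let~$\bar u=\frac1k\sum_i\nabla\beta_i/\beta_i$. On the open subset of~$\interior\calF$ where~$\bar u\ne0$, define~$\Psi(p)=p-\iota(\bar u(p))$. This map does not depend on~$\ps$, and
\begin{equation*}
\nabla U(p)=\iota(p-\ps)-\iota(p-\Psi(p)).
\end{equation*}
At a critical point~$x\ne\ps$ we have~$\bar u=s\ne0$, so~$\Psi(x)=\ps$ and~$\nabla^2U(x)=D\iota(x-\ps)\,D\Psi(x)$. The first factor is invertible. By Sard's theorem almost every~$\ps$ is a regular value of~$\Psi$, and then all such~$x$ are nondegenerate saddles. At~$\ps$ the Hessian of~$\varphi_k$ is~$2\beta(\ps)^{-1/k}I\succ0$. Finally, $\varphi_k=1$ exactly on~$\partial\calF$, where~$\nabla\varphi_k=-f_0^{-k}\nabla\beta/k\ne0$. So~$\varphi_k$ is a navigation function.\hfill$\blacksquare$

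\subsection*{D. Proof of Theorem~\ref{T:power}}

Here~$\theta=1/8$ and~$\varepsilon=B/(\gamma+B)\le1$, so~$R\preceq0$ by~\eqref{E:Riso}. Since~$\beta_i/r_i=2/\rho_i$, the product~$b_i\rho_i$ is proportional to~$\rho_i^{1/8}$ and thus increases with~$\rho_i$. Lemma~\ref{L:pack}(b) gives a unit vector~$v$ with
\begin{equation*}
v^TMv=\frac18\sum_ib_i(v^Tw_i)^2-\frac12\sum_ib_i\pi_i<0 .
\end{equation*}
Hence~$v^T\nabla^2U(x)\,v<0$.\hfill$\blacksquare$

\subsection*{E. Proof of Theorem~\ref{T:convex}}

In place of the source we use a free point reached by a gradient step. Let~$g=\nabla f_0(x)$ and
\begin{equation*}
q_\tau=x-\frac{\tau}{\nu L}\,g,\qquad\tfrac12\le\tau\le1 .
\end{equation*}
The bounds on~$\nabla^2f_0$ give~$\norm{q_\tau-\ps}\le(1-\frac{\tau}{\kappa\nu})\norm{x-\ps}$, and they show that this segment has length at least~$\norm{x-\ps}/(2\kappa\nu)$. If the segment lay in~$\overline{\calO_i}$ for some~$i\ge1$, we would have
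\begin{equation*}
2\kappa\nu\diam\calO_i\ge\norm{x-\ps}\ge\dist(\ps,\calO_i),
\end{equation*}
contradicting~\eqref{E:curv}. In case~(ii) it does not lie in~$\overline{\calO_0}$ either, because with~$d=\norm{\ps-c_0}\le r_0/(2\kappa)$,
\begin{equation*}
\norm{q_1-c_0}\le d+(1-1/\kappa)(r_0+d)<r_0 .
\end{equation*}
The segment is connected and the finitely many closed obstacles are disjoint. Therefore some~$q_\tau$ lies in~$\interior\calF$. Fix such a~$\tau$.

Let~$\kappa_x=2Lf_0(x)/\norm{g}^2$. Strong convexity gives~$\norm{g}^2\ge2\mu f_0(x)$, so~$\kappa_x\le\kappa$. Take~$t=\nu\kappa_x/\tau$. Then~$ts=\iota(x-q_\tau)$, so all~$\pi_i>0$.

In both cases~$\varepsilon\le1/(4\kappa\nu)$. Indeed, in~(i) we have~$\varepsilon=m/k$. In~(ii) we have~$\beta_i\le4r_0^2$ on~$\calX$, so~$B\le\gamma/(4\kappa)$. Consequently,
\begin{equation}\label{E:xi}
\xi\ge\nu\kappa_x\Big(\frac2\tau-\frac1{4\tau^2}\Big)\ge\frac74\nu\kappa_x .
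\end{equation}

We next find~$A\succeq0$ of trace one with~$\tr(AM)<0$ and~$\theta A\preceq\frac3{14\nu}I$. In case~(ii), take~$A=vv^T$ as in the proof of Theorem~\ref{T:power}. In case~(i), $n\ge6\nu$ gives~$\delta\le3/(14\nu)$, so~$\frac73\delta\le\frac1{2\nu}$. Apply Lemma~\ref{L:pack}(a) to those~$D_i-ts$ that are balls of positive radius, or take~$A=I/n$ if there are none. Every remaining index has~$\norm{w_i}^2\le\pi_i$, so~$w_i^TAw_i\le\delta\pi_i<\pi_i/(2\nu)$. Thus~$\tr(AM)<0$.

Finally, $\nabla^2f_0/f_0\preceq(L/f_0)I=\frac12\kappa_x\norm{s}^2I$. By~\eqref{E:R} and~\eqref{E:xi},
\begin{equation*}
\tr(AR)\le\norm{s}^2\Big(\frac{\kappa_x}2+\frac{3\xi}{14\nu}-\frac{\xi}{2\nu}\Big)\le0 .
\end{equation*}
Hence~$\tr(A\nabla^2U(x))<0$.\hfill$\blacksquare$

\subsection*{F. Proof of Corollary~\ref{C:online}}

Along~\eqref{E:avg} we have~$\dot V=-\norm{\nabla V}^2$. We first show that each solution stays in a compact subset of~$\interior\calF$. For~$\varphi_k$, the sublevel sets below one are such subsets; when there is no wall, they are bounded because~$k>m$. The same argument covers~$\psi_0$ with~$m=0$, which blows up at the wall.

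In the remaining cases, $\gamma+B$ and~$f_0$ are bounded away from zero near~$\partial\calO_i$. There~$-\nabla\psi_\gamma$ is a bounded vector plus~$a(p)\beta_i^{-1/8}\nabla\beta_i$, with~$a$ bounded below by a positive constant. As in~\cite{ACPRP}, the skew term drops out because~$\nabla\beta_i^TS\nabla\beta_i=0$. So~$\dot\beta_i\ge C_1\beta_i^{-1/8}-C_2$ with~$C_1>0$, which is positive when~$\beta_i$ is small. This keeps every~$\beta_i$ bounded away from zero.

If a solution accumulates at~$\ps$, then~$V\to0$ and it converges to~$\ps$. Otherwise it stays in a compact set near which~$V$ is analytic, and~$\dot V\le-\norm{\nabla V}\norm{\dot p}/\norm{I+S}$. By \L{}ojasiewicz's argument, a bounded curve with these properties converges to a single point~\cite{AMA}. That point is critical, so its Hessian~$H$ has a negative eigenvalue.

Along the linearization~$\dot y=-(I+S)Hy$, the function~$Q=-y^THy$ satisfies~$\dot Q=2\norm{Hy}^2\ge2\ell Q$, where~$\ell$ is the least modulus of a nonzero eigenvalue of~$H$. Since~$Q$ takes positive values, some solution grows exponentially, and the linearization has an eigenvalue with positive real part. By the center-stable manifold theorem~\cite[Thm.~III.7]{Shub}, the orbits that stay forever in a small enough neighborhood of this point lie in an embedded~$C^1$ disc of dimension less than~$n$. As in~\cite{PP}, countably many such neighborhoods cover all the saddles. The flow maps are diffeomorphisms onto their images, so the initial conditions that reach one of these discs at an integer time form a null set. This proves the first claim.

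For the second, note that every subset of the obstacles satisfies the same hypotheses. Safety then follows from the first claim and the assumption that obstacles are included before they are reached. The potential changes at most~$m$ times, so there are countably many possible update histories. For each history, the map from the initial condition to the position at the last update is a composition of flow maps. It therefore pulls the exceptional null set of the final potential back to a null set. The union over all histories is null.\hfill$\blacksquare$

\end{document}
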